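# Almost sure Cover–Hart theorems for a fixed labeled reference sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-sample risk bounds of Drakopoulos and of Nock and Sebban for the nearest neighbor (NN) rule average over the labels of the reference points. We study the risk with the labels fixed as well, along one i.i.d. sequence, with distance ties going to the earliest point. We characterize the complete separable metric spaces in which this risk always converges almost surely to its Cover–Hart limit. The answer is a new "ladder" condition for continuous class probabilities, and sigma-finite Nagata dimension for measurable ones. In every infinite-dimensional separable Banach space, convergence fails for a Baire-generic distribution of the observations, even with constant, unequal and positive class probabilities. In every separable metric space, we also bound the effect of the labels for all sample sizes at once, with an iterated logarithm factor of optimal order.

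*Keywords:* Nearest neighbor; Fixed sample; Almost sure convergence; Nagata dimension; Iterated logarithm

## 1. Introduction

The nearest neighbor (NN) rule, which goes back to Fix and Hodges (1951), stores a labeled sample from a metric space $\mathbf X$ and gives each query the label of the closest stored point. Cover and Hart (1967) proved that its expected risk is asymptotically at most $2P^*-cP^{*2}/(c-1)$, where $P^*$ is the Bayes risk and $c$ the number of classes. Their argument works in every separable metric space when the class probabilities are continuous.

A user has only one sample, and cares about the risk of the classifier built from it. In Euclidean space, almost sure convergence of this risk was proved by Wagner (1971) and Fritz (1975) under regularity assumptions; see also Devroye (1981). For general metric spaces, Drakopoulos (1995) and then Nock and Sebban (2001) bounded the risk for a fixed reference sample. Their bounds add to the Cover–Hart value a penalty that depends on the variation of the class probabilities, and involve no dimension. This suggests that continuity makes the Cover–Hart theorem true for the individual sample in any space.

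Those bounds fix the positions of the reference points, but average over their labels. We determine what happens when the labels are fixed too. Throughout, the examples are i.i.d. and distance ties go to the earliest point.

First, continuity is not enough. In a complete separable space, the risk converges almost surely for all problems with continuous class probabilities if and only if the space satisfies a combinatorial condition (L) (Theorem 5). When (L) fails, it fails badly. Take an infinite-dimensional separable Banach space, and let the labels be independent of the observations, with probabilities $0.99$ and $0.01$. The penalty of Nock and Sebban is then zero, and the label-averaged risk is $0.0198$ at every sample size. Yet for a generic non-atomic distribution of the observations, the true risk almost surely returns arbitrarily close to $0.99$ infinitely often.

Second, we solve the same problem without continuity. For the expected risk, work of Stone (1977), Preiss (1983) and Cérou and Guyader (2006) was recently completed by Pestov (2026): among complete separable spaces, the right condition is sigma-finite Nagata dimension. We show that it also characterizes almost sure convergence (Theorem 8). The proof gives strong universal consistency of the $k$-NN rule in all these spaces. To our knowledge, this was known only in the absence of ties, or with randomized tie-breaking in Euclidean and ultrametric spaces (Devroye et al., 1994; Kumari and Pestov, 2024; see also Györfi et al., 2026).

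Third, we find the term that turns a label-averaged bound into a bound on the true risk, in any separable metric space and for all sample sizes at once (Theorem 10).

## 2. Definitions and related theorems

Let $(\mathbf X,d)$ be a separable metric space, with open balls $B(x,r)$. The classes are $1,\dots,c$, where $c\ge2$. A *problem* consists of a Borel probability measure $\mu$ and measurable class probabilities $\vec a(x)=(a_1(x),\dots,a_c(x))$. The examples $(X_i,\Theta_i)$ are independent, with $X_i\sim\mu$ and $\Pr(\Theta_i=\theta\mid X_i)=a_\theta(X_i)$. The reference sample $S_n$ consists of the first $n$ examples.

For a query $x$, order the indices $1,\dots,n$ by the distance $d(x,X_i)$, and equal distances by index. Let $N_n(x)$ be the first index in this order. Put

$$\rho_n(x)=d(x,X_{N_n(x)}),\qquad g_n(x)=\Theta_{N_n(x)},\qquad V_{n,i}=\{x:N_n(x)=i\}.$$

The cell $V_{n,i}$ is empty for $n<i$, appears at time $i$, and afterwards can only shrink. Almost surely, $\rho_n(x)\to0$ for $\mu$-almost every $x$. The same holds for the distance to the $k_n$-th neighbor if $k_n/n\to0$ (Cover and Hart, 1967; Cérou and Guyader, 2006).

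The true risk and the label-averaged risk are

$$R_n=\int\big(1-a_{g_n(x)}(x)\big)\,d\mu(x),\qquad P_n=\int\big(1-\vec a(x)\cdot\vec a(X_{N_n(x)})\big)\,d\mu(x).$$

Thus $P_n=E[R_n\mid X_1,X_2,\dots]$. Let $\theta_x$ be a Bayes class at $x$, and consider two hypotheses.

**(H)** There are increasing functions $f_\theta$ such that $|a_\theta(x)-a_\theta(y)|\le f_\theta(d(x,y))$.

**(H\*)** The covariance between the components other than $\theta_x$ of $\vec a(x)$ and those of $\vec a(X_{N_n(x)})$ has a nonnegative $\mu$-integral. This is automatic when $c=2$.

**Theorem 1** (Nock and Sebban, 2001). *Under* (H) *and* (H\*),

$$P_n\le 2P^*-\frac{c}{c-1}P^{*2}+\sup_x f_{\theta_x}(\rho_n(x))\Big(1-\frac{cP^*}{c-1}\Big).$$

We next identify the candidate limit of $R_n$. Let $\mathbf X_0=\{x:\mu\{x\}=0\}$. For an atom $z$, let $\Theta(z)$ be the label of the first example located at $z$. The *Cover–Hart limit* is

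$$R_\infty=\int_{\mathbf X_0}\big(1-|\vec a|^2\big)\,d\mu+\sum_{z\notin \mathbf X_0}\mu\{z\}\big(1-a_{\Theta(z)}(z)\big).$$

Its expectation is at most $2P^*-cP^{*2}/(c-1)$, and it is constant when $\mu$ is non-atomic.

A *star of order* $m\ge2$ consists of a base $x_1,\dots,x_m$ and a point $z\in\mathbf X$ such that

$$d(x_i,z)<d(x_i,x_j)\qquad\text{for all }i\ne j.$$

**(N)** $\mathbf X$ is a countable union of sets, in each of which the bases of stars have bounded size.

This is sigma-finite Nagata dimension. Indeed, stars correspond to families of closed balls that share a point, none of which contains the center of another. The usual restriction to small radii disappears when each set is cut into countably many pieces of small diameter.

**Theorem 2** (Pestov, 2026). *Let $\mathbf X$ be complete and separable, and suppose* (N) *fails. Let $k_n\equiv1$, or let $k_n\to\infty$ with $k_n/n\to0$. There is a two-class problem with $P^*=0$ on which the risk of the $k_n$-NN rule does not tend to $0$ in probability, whatever the tie-breaking rule.*

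The problems in Theorem 2 necessarily have discontinuous class probabilities, so that theorem says nothing about the continuous case.

## 3. Improved results

A *ladder of order* $m\ge2$ consists of a base $x_1,\dots,x_m$ and rungs $z_1,\dots,z_m\in\mathbf X$ such that

$$d(x_i,z_m)<\dots<d(x_i,z_1)<d(x_i,x_j)\qquad\text{for all }i\ne j.$$

All base points prefer the rungs to one another, and all rank the rungs in the same order. Our hypothesis is as follows.

**(L)** $\mathbf X$ is a countable union of sets, in each of which the bases of ladders have bounded size.

Clearly (N) implies (L). Since the defining inequalities are strict, the sets in (N) or (L) may be replaced by their closures. They may then be made Borel and disjoint.

### 3.1. The effect of the labels

For a Borel set $G$, define

$$Z_n(G)=\sum_{i\le n}\int_{G\cap V_{n,i}}\big(\vec a(x)\cdot\vec a(X_i)-a_{\Theta_i}(x)\big)\,d\mu(x).$$

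Then $R_n-P_n=Z_n(\mathbf X)$ and $|Z_n(G)|\le\mu(G)$. At each atom, $g_n$ is eventually constant. Hence $R_n\to R_\infty$ almost surely provided that, for each piece $G$ of some countable Borel partition of $\mathbf X_0$,

$$\int_G|\vec a(X_{N_n(x)})-\vec a(x)|\,d\mu\to0\quad\text{and}\quad Z_n(G)\to0\qquad\text{almost surely.}\tag{1}$$

The first condition always holds when $\vec a$ is continuous.

Let $\nu$ be the restriction to $G$ of the measure $(\max_\theta a_\theta-\min_\theta a_\theta)\,d\mu$. Put

$$w_{n,i}=\nu(V_{n,i}),\qquad b_i=w_{i,i},\qquad W_n=W_n(G)=\sum_i w_{n,i}^2,$$

and set $Z_0=0$, $w_{0,i}=0$. Two points of the same cell satisfy $d(x,x')\le\rho_n(x)+\rho_n(x')$. Therefore $W_n\to0$ almost surely when $G\subset\mathbf X_0$.

Write $E_X$ for expectation given all the positions. For each $i$, the cells $V_{n,i}$ and $V_{n',i}$ are nested. Given the positions, $Z_n-Z_{n'}$ is thus a sum of independent centered terms, with ranges of length at most $|w_{n,i}-w_{n',i}|$. Hoeffding's lemma gives

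$$E_X\,e^{\lambda(Z_n-Z_{n'})}\le\exp\Big(\frac{\lambda^2}{8}\sum_i(w_{n,i}-w_{n',i})^2\Big).\tag{2}$$

In particular $Z_n(G)\to0$ in probability for $G\subset\mathbf X_0$. So for continuous $\vec a$, we have $R_n\to R_\infty$ *in probability* in every separable metric space.

To treat all $n$ together, we change time. For $q\ge1$, let

$$\tau^{(q)}_n=2\sum_{i\le n}b_i^q-\sum_i w_{n,i}^q.$$

Because cells only shrink, for $n<n'$ we have

$$\tau^{(q)}_{n'}-\tau^{(q)}_n=\sum_{i\le n}(w_{n,i}^q-w_{n',i}^q)+\sum_{n<i\le n'}(2b_i^q-w_{n',i}^q)\ \ge\ \sum_i|w_{n,i}-w_{n',i}|^q.\tag{3}$$

We use the following case of the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

**Lemma 3.** *Let $0<\gamma\le1$, and let $(\tau_n)$ be a countable family of numbers in an interval of length $v$. Suppose that $Ee^{\lambda(Z_n-Z_{n'})}\le\exp(\lambda^2|\tau_n-\tau_{n'}|^\gamma)$ for all $\lambda,n,n'$. Then for $y\ge0$,*

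$$\Pr\Big(\sup_{n,n'}|Z_n-Z_{n'}|>C_\gamma v^{\gamma/2}(1+y)\Big)\le2e^{-y^2}.$$

The next lemma shows that, without large ladders, the new time stays bounded.

**Lemma 4.** *If a Borel set $G\subset\mathbf X_0$ contains no base of a ladder of order $m$, then $Z_n(G)\to0$ almost surely, for any measurable $\vec a$.*

**Proof.** Draw queries $Y_1,\dots,Y_m$ from $\mu$, independently of each other and of the sample. Call $n$ a *record* for $Y_j$ if $Y_j\in V_{n,n}$. This means that $X_n$ is strictly closer to $Y_j$ than all earlier points. Since $\nu\le\mu$, the quantity $E\sum_n b_n^m$ is at most the expected number of common records of the $m$ queries, counted on the event that all the queries lie in $G$.

On that event, at most $m-1$ common records satisfy $d(Y_j,X_n)<d(Y_j,Y_{j'})$ for all $j\ne j'$, since $m$ of them would form a ladder.

Every other common record is, for some $j\neq j'$, a record for $Y_j$ with $d(Y_j,X_n)\ge d(Y_j,Y_{j'})$. For a given pair $(j,j')$, equality holds for at most one record. Strict inequality means that, among the $n+1$ exchangeable points $Y_{j'},X_1,\dots,X_n$, the point $Y_{j'}$ is strictly the closest to $Y_j$ and $X_n$ is strictly the second closest. This has probability at most $1/(n(n+1))$, and these bounds sum to $1$. Therefore

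$$E\sum_n b_n^m\le m-1+2m(m-1).$$

So the nondecreasing sequence $\tau_n=\tau_n^{(m)}$ almost surely has a finite limit. By (3),

$$\sum_i(w_{n,i}-w_{n',i})^2\le2\max_i|w_{n,i}-w_{n',i}|\le2|\tau_n-\tau_{n'}|^{1/m}.$$

Condition on the positions, and apply (2) and Lemma 3 to the indices $n\ge t$, with $v=\lim\tau_n-\tau_t$. The quantity $\sup_{n,n'\ge t}|Z_n-Z_{n'}|$ is nonincreasing in $t$ and tends to $0$ in probability. Hence $Z_n$ converges almost surely. Its limit in probability is $0$. □

### 3.2. Continuous class probabilities

We can now state the main result. Probability measures carry the topology of weak convergence.

**Theorem 5.** *Let $\mathbf X$ be complete and separable. Then $R_n\to R_\infty$ almost surely for every problem with continuous $\vec a$ if and only if* (L) *holds.*

*Suppose* (L) *fails, and let $\vec a$ be continuous with all components positive. For each $\eta>0$ there is a $\mu$ such that, almost surely,*

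$$\liminf_{n\to\infty}\mu\{x:g_n(x)\ne h(x)\}\le\eta\qquad\text{for every Borel classifier }h.\tag{4}$$

*If $\mathbf X$ has no isolated point, $\mu$ can be taken non-atomic. If every ball contains bases of ladders of all orders, then (4) holds with $\eta=0$ for a dense $G_\delta$ set of measures, all non-atomic.*

The negative statements use only strict inequalities, so they hold for any tie-breaking rule. Their proof borrows two ideas. Placing a small mass at the center of a large star is due to Preiss (1979), and the reduction to the set $\mathbf Y$ below follows Pestov (2026). A star lets one random label decide the class of a whole region. A ladder repeats this experiment as often as we wish, as the next lemma shows.

**Lemma 6.** *Let $Q,K\ge1$ and $D\ge4$ be integers, and put $n_k=QD^k$. Suppose $\mu$ has distinct atoms $z_{l,k}$ of mass $1/n_k$, for $1\le l\le Q$ and $1\le k\le K$. Let $\theta_1,\dots,\theta_Q$ be labels with $a_{\theta_l}(z_{l,k})\ge\alpha$. With probability at least*

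$$1-KQ/D-\exp\big(-K(\alpha/8)^Q\big),$$

*there is a $k$ such that, for every $l$, the sample $S_{n_k}$ contains $z_{l,k}$ exactly once, with label $\theta_l$, and contains no $z_{l,k'}$ with $k'>k$.*

**Proof.** Set $n_0=0$. The probability that some $z_{l,k}$ occurs among the first $n_{k-1}$ examples is at most $KQ/D$.

Let $E_k$ be the event that, among the examples indexed by $(n_{k-1},n_k]$, each $z_{l,k}$ occurs exactly once and has label $\theta_l$. These events are independent. Since $n_k-n_{k-1}-Q\ge n_k/2$, and $1-u\ge4^{-u}$ on $[0,1/2]$,

$$\Pr(E_k)\ge(n_k/2)^Q(\alpha/n_k)^Q(1-Q/n_k)^{n_k}\ge(\alpha/8)^Q.$$

The claim follows. □

**Proof of Theorem 5.** Under (L), convergence follows from (1) and Lemma 4. Conversely, (4) rules out convergence when $\vec a$ is constant and non-uniform and $\eta$ is small, because two constant classifiers then have different risks. It remains to prove the statements about (4).

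*The setting.* Let $O$ be the union of all open sets that are countable unions of sets with ladder bases of bounded size. By separability, $O$ is itself such a set. So $\mathbf Y=\mathbf X\setminus O$ is closed and nonempty. If an open set $U$ meets $\mathbf Y$, then $U\cap\mathbf Y$ contains bases of ladders of all orders, since otherwise $U\subset O$. In the last case of the theorem we simply take $\mathbf Y=\mathbf X$.

We may assume $\eta<1$. Let $\mathcal D$ be the set of finitely supported probability measures with $\mu(\mathbf Y)>1-\eta$. Its closure $\overline{\mathcal D}$ is complete in the Prokhorov metric.

A *pattern* is a tuple $F=(F_1,\dots,F_c)$ of disjoint sets, each a finite union of closed balls with rational radii and centers in a fixed countable dense set. There are countably many patterns. Let $\Gamma_{n,\theta}$ be the set of $x$ for which some point of $S_n$ labeled $\theta$ is strictly closer than all points with other labels. Define

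$$e_n=\sum_\theta\mu(F_\theta\setminus\Gamma_{n,\theta}),\qquad \mathcal O_{F,j}=\big\{\mu:\ \Pr\nolimits_\mu(e_n<\eta\text{ for some }n\ge j)>1-1/j\big\}.$$

*Each $\mathcal O_{F,j}$ is open.* The condition $x\in F_\theta\setminus\Gamma_{n,\theta}$ is closed jointly in $x$ and the sample sequence. By the portmanteau theorem, $e_n$ is upper semicontinuous jointly in $\mu$ and the sample sequence. The event in the definition of $\mathcal O_{F,j}$ is therefore jointly open. Since $\vec a$ is continuous, the law $\Pr_\mu$ of the sample sequence depends continuously on $\mu$. A second application of the portmanteau theorem, to $\delta_\mu\otimes\Pr_\mu$, proves the claim.

*Each $\mathcal O_{F,j}\cap\mathcal D$ is dense in $\mathcal D$.* Take $\mu_0\in\mathcal D$, and let $y_1,\dots,y_Q$ be its atoms in $\mathbf Y$. For all small $r$:

- the atoms of $\mu_0$ are more than $30r$ apart;
- $B(y_l,r)$ meets no $F_\theta$, except possibly for one label $\theta=\theta_l$;
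- all components of $\vec a$ are at least some $\alpha>0$ on the balls $B(y_l,3r)$.

Choose $K$, then $D$, then $M\ge K$ large. For each $l$, take a ladder of order $M$ with base in $\mathbf Y\cap B(y_l,r)$. Keep its first $K$ rungs $z_{l,k}$, which lie in $B(y_l,3r)$. Split the mass of $y_l$ by giving $1/n_k$ to $z_{l,k}$ and spreading the remainder evenly over the base.

The rungs have total mass at most $2/D$. So the resulting measure $\mu$ belongs to $\mathcal D$, and it is within $3r$ of $\mu_0$.

We can ensure that $n_1\ge j$ and that the event of Lemma 6 has probability greater than $1-1/j$. On that event, consider a base point of the $l$-th ladder that is absent from $S_{n_k}$. Its unique nearest example is $z_{l,k}$, which has label $\theta_l$. Hence

$$e_{n_k}\le1-\mu_0(\mathbf Y)+2/D+n_K/M<\eta,$$

and $\mu\in\mathcal O_{F,j}$.

*Conclusion.* By Baire's theorem, a dense $G_\delta$ subset of $\overline{\mathcal D}$ lies in all the sets $\mathcal O_{F,j}$. For such a $\mu$, almost surely every pattern has $e_n<\eta$ infinitely often.

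Given $h$ and $\varepsilon>0$, choose compact subsets of the sets $\{h=\theta\}$ with total mass above $1-\varepsilon$, and a pattern that covers them label by label. Then $\mu\{g_n\ne h\}\le\varepsilon+e_n$. This proves (4).

The measures with no atom of mass at least $1/j$ form an open set. If $\mathbf X$ has no isolated point, this set is dense in $\overline{\mathcal D}$: atoms can be split, and those in $\mathbf Y$ can be split within $\mathbf Y$. So we may also require $\mu$ to be non-atomic.

Finally, when $\mathbf Y=\mathbf X$, the set $\overline{\mathcal D}$ contains all probability measures, and we intersect over $\eta=1/2,1/3,\dots$ □

**Corollary 7.** *A separable Banach space satisfies* (L) *if and only if it is finite-dimensional. In infinite dimension, let $c=2$ and let $a_1$ be continuous with values in $(0,1)$. Then for a dense $G_\delta$ set of non-atomic measures $\mu$, the set of limit points of $R_n$ is almost surely the whole interval $[P^*,1-P^*]$.*

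**Proof.** Finite-dimensional normed spaces satisfy (N), by the usual covering with cones (Stone, 1977).

In infinite dimension, the unit sphere contains an infinite set with all mutual distances greater than $1$ (Kottman, 1975). Take $2m$ of its points $x_i$, and functionals $\ell_i$ with $\ell_i(x_i)=\|\ell_i\|=1$. Choose $v$ outside all their kernels. After a change of sign, $\ell_i(v)<0$ for at least $m$ indices.

For these indices, the convex function $t\mapsto\|x_i-tv\|$ equals $1$ at $0$ and exceeds $1$ for $t>0$. It is therefore strictly increasing on $[0,\infty)$. Small numbers $t_1>\dots>t_m>0$ now give rungs $t_kv$. Translation and scaling move this ladder into any ball.

Baire's theorem shows that (L) fails, and the last case of Theorem 5 applies. For non-atomic $\mu$, the risks of classifiers fill $[P^*,1-P^*]$. □

Condition (L) is strictly weaker than (N). Consider $\prod_{j\ge1}\{0,\dots,j\}$. If $x$ and $y$ first differ at coordinate $j$, put $d(x,y)=4^{-j}$ when $x_jy_j=0$, and $d(x,y)=2\cdot4^{-j}$ otherwise. This is a compact metric space in which every ball contains stars of all orders, so (N) fails by Baire's theorem. On the other hand, a point strictly closer to both $x$ and $y$ than they are to each other is at distance exactly $4^{-j}$ from each. So there is no ladder of order $2$.

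### 3.3. Measurable class probabilities

**Theorem 8.** *For a complete separable metric space, with distance ties broken by index, the following are equivalent:*

1. (N) *holds.*
2. *$R_n\to R_\infty$ almost surely for every problem.*
3. *For every problem and every sequence $k_n\to\infty$ with $k_n/n\to0$, the risk of the $k_n$-NN rule given $S_n$ tends to $P^*$ almost surely.*

Ties are the difficulty. They allow an early point to keep a large cell for an arbitrarily long time, so a union bound over $n$ is not available. We group the examples by arrival time instead.

Fix a Borel set $G$ containing no base of a star of order $m$. Let $V^k_{n,i}$ be the set of queries for which $i$ is among the first $k$ of the indices $1,\dots,n$. Put

$$u^k_{n,i}=\mu(G\cap V^k_{n,i})/k,\qquad \beta^k_i=u^k_{i,i}.$$

These weights are nonincreasing in $n\ge i$, and $\sum_iu^k_{n,i}\le1$. Let $I_j$ be the block of integers in $((j-1)^4,j^4]$. Let $\mathcal G_j$ be generated by all the examples outside $I_j$, including the later ones.

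**Lemma 9.** *Almost surely, $\sup_k\sum_{i\in I_j}\beta_i^k\to0$ as $j\to\infty$. Moreover, let $T_n=T_n^{j,k}$, for $n\ge j^4$, be functions of the examples such that:*

- *$T_n$ is nonincreasing in $n$, and $0\le T_n\le\sum_{i\in I_j}u^k_{n,i}$;*
- *replacing example $i\in I_j$ changes $T_n$ by at most the sum of the old and new values of $\beta_i^k$.*

*Then almost surely, for all large $j$,*

$$\sup_k\ \sup_{n\ge j^4}\big|T_n-E[T_n\mid\mathcal G_j]\big|\le2j^{-2}.$$

**Proof.** We first show, by a count in the style of Stone's lemma, that for integers $q\ge1$,

$$\|\beta_i^k\|_{L^q}\le2m(q+1)/i.\tag{5}$$

Among $1,\dots,i+q$, call an index $s\ne i$ *attached* if $X_s\in G$ and fewer than $k+q$ indices $t\notin\{s,i\}$ satisfy $d(X_s,X_t)\le d(X_s,X_i)$. Draw an arrow from $s$ to each such $t$.

The resulting graph on the attached indices has out-degrees below $k+q$, so it can be properly colored with $2(k+q)$ colors. Any $m$ indices of one color would form a star around $X_i$. So at most $2m(k+q)$ indices are attached.

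If $X_{i+1},\dots,X_{i+q}$ all lie in $G\cap V^k_{i,i}$, then their indices are all attached. By exchangeability, $E(k\beta_i^k)^q\le(2m(k+q)/i)^q$. This proves (5).

For $k>j^6$ we have $\sum_{i\in I_j}\beta_i^k\le j^{-2}$, so both claims need proof only for $k\le j^6$. Take $q=20$. By (5), each sum $\sum_{i\in I_j}\beta_i^k$ has $L^{20}$ norm $O(1/j)$. The twentieth moment of their maximum is thus $O(j^{-14})$. This is summable, which gives the first claim.

The sequence $h_n=E[T_n\mid\mathcal G_j]$ is nonincreasing and lies in $[0,1]$. Divide the times $n\ge j^4$ into at most $j^2+1$ intervals according to the value of $\lfloor j^2h_n\rfloor$. By monotonicity, it suffices to prove $|T_t-h_t|\le j^{-2}$ at the endpoints $t$ of these intervals. At $t=\infty$ we take limits.

Each endpoint is $\mathcal G_j$-measurable. Reveal the examples of $I_j$ one at a time. The $i$-th martingale difference of $T_t$ has $L^{20}$ norm at most $2\|\beta^k_i\|_{L^{20}}$. The inequalities of Burkholder and Minkowski give

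$$\|T_t-h_t\|_{L^{20}}=O\Big(\big(\textstyle\sum_{i\in I_j}i^{-2}\big)^{1/2}\Big)=O(j^{-5/2}).$$

So each endpoint fails with probability $O(j^{-10})$. There are $O(j^8)$ pairs consisting of a value of $k$ and an endpoint. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 8.** By Theorem 2, each of statements 2 and 3 implies (N).

Assume (N). We treat $k_n\equiv1$ and $k_n\to\infty$ together. Let $A$ be one piece of a countable Borel partition, containing no base of a star of order $m$. When $k_n\equiv1$, we partition only $\mathbf X_0$.

In either case, for $G\subset A$ and each fixed $i$, we have $u^{k_n}_{n,i}\to0$ almost surely. When $k_n\equiv1$, this is because $V_{n,i}$ shrinks into $\{X_i\}$ up to a null set. Otherwise it is because $u^{k_n}_{n,i}\le1/k_n$.

*Step 1: the class probabilities at the neighbors.* We claim that for every $\theta$, almost surely,

$$\int_A\frac1{k_n}\sum_{i:\,x\in V^{k_n}_{n,i}}|a_\theta(X_i)-a_\theta(x)|\,d\mu(x)\to0.\tag{6}$$

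Fix $\lambda\in(0,1)$. Choose a continuous $\tilde a:\mathbf X\to[0,1]$ such that $\phi=|a_\theta-\tilde a|$ has integral at most $\lambda^2$. Let $G$ be the set of $x\in A$ such that $\int_B\phi\,d\mu\le\lambda\mu(B)$ for every open ball $B$ centered at $x$. By taking limits, the inequality extends to closed balls and to the whole space.

The standard covering argument gives $\mu(A\setminus G)\le m\lambda$. Indeed, rational radii suffice to detect a violation, and by monotone convergence we may consider finitely many radii. Go through them in decreasing order. At radius $r$, select a maximal $r$-separated set among the uncovered points of $A$ that violate the inequality at that radius, and add their balls. The selected balls cover all violating points, and none contains the center of another. No point lies in $m$ of them, since this would give a star. Their total measure is therefore at most $m\lambda^{-1}\int\phi\,d\mu\le m\lambda$.

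Given all the examples except the $i$-th, the event $x\in V^k_{n,i}$ says that $X_i$ lies in a ball centered at $x$. This ball is open or closed, and may be empty or the whole space. Hence

$$E\big[u^k_{n,i}(\phi(X_i)-\lambda)\mid\mathcal G_j\big]\le0\qquad(i\in I_j).$$

Lemma 9 applies to $\sum_{i\in I_j}u^k_{n,i}\phi(X_i)$ and to $\sum_{i\in I_j}u^k_{n,i}$. Indeed, replacing example $i$ affects only the queries in the old or new $V^k_{i,i}$, and changes at most one neighbor of each. So almost surely, for all large $j$, all $k$ and all $n\ge j^4$,

$$\sum_{i\in I_j}u^k_{n,i}(\phi(X_i)-\lambda)\le4j^{-2}.$$

Now take $k=k_n$ and sum over the blocks. The blocks before a fixed $j_0$ contribute $o(1)$. The block containing $n$ contributes $o(1)$, by the first part of Lemma 9. For large $j_0$, the other blocks contribute at most $\sum_{j\ge j_0}4j^{-2}$. Letting $j_0\to\infty$ gives

$$\limsup_n\sum_iu^{k_n}_{n,i}\phi(X_i)\le\lambda.$$

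Statement (6) holds with $\tilde a$ in place of $a_\theta$, by continuity. So the upper limit in (6) is at most $m\lambda+\lambda+\lambda^2$. Letting $\lambda\to0$ along a sequence proves (6).

For $k_n\equiv1$, statement (6) and Lemma 4 give (1). This proves statement 2.

*Step 2: the labels, when $k_n\to\infty$.* Take $G=A$ and put $\xi_i=\mathbf 1\{\Theta_i=\theta\}-a_\theta(X_i)$. Then

$$\int_A\Big(\frac1k\sum_{i:\,x\in V^k_{n,i}}\xi_i\Big)^2d\mu\le\frac1k+2\sum_{i\le n}H_{n,i},\qquad H_{n,i}=\frac1{k^2}\sum_{i'<i}\mu(A\cap V^k_{n,i}\cap V^k_{n,i'})\,\xi_i\xi_{i'}.$$

We have $|H_{n,i}|\le u^k_{n,i}$, and $E[H_{n,i}\mid\mathcal G_j]=0$ for $i\in I_j$.

Split each $\xi_i\xi_{i'}$ into its positive and negative parts. This writes $\sum_{i\in I_j}H_{n,i}$ as a difference of two families. Both satisfy the hypotheses of Lemma 9, because exchanging one neighbor changes a query's sum over pairs by at most $k$. Summing over blocks as in Step 1 shows that the integral tends to $0$ almost surely.

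Together with (6), and summed over the pieces $A$, this shows that the vote frequencies $\hat a_\theta$ converge to $a_\theta$ in $L^1(\mu)$ almost surely. The excess risk is at most $\sum_\theta\int|\hat a_\theta-a_\theta|\,d\mu$, which proves statement 3. □

Nock and Sebban suggested that (H\*) should hold once the sample is large. Under (N), this follows from (6), with no continuity assumption. The integrated covariance converges almost surely to the integrated variance of the non-Bayes components of $\vec a$. If that limit is positive, (H\*) eventually holds. If it is zero, the covariance vanishes for every $n$.

### 3.4. A bound valid in every separable metric space

**Theorem 10.** *There is a universal constant $C$ with the following property. For every problem on a separable metric space, every Borel set $G$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|Z_n(G)|\le C\sqrt{W_n(G)\,\log\frac{2\log(en)}{\delta}}\qquad\text{for all }n\ge1.\tag{7}$$

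*For $G=\mathbf X$, the left side is $|R_n-P_n|$.*

Adding the right side of (7) to Theorem 1 gives a bound on the true risk, which remains valid when $n$ is chosen from the data. The quantity $W_n$ is at most the probability that two independent queries have the same nearest neighbor, and that probability involves no labels. For $c=2$, the density of $\nu$ on $G$ is $1-2P^*(x)$, where $P^*(x)$ is the local Bayes error. So the new term, like the penalty in Theorem 1, is smaller on hard problems.

**Proof.** The case $\nu=0$ is trivial. Dividing $Z_n$ and $\nu$ by $\nu(\mathbf X)$, we may assume $\nu(\mathbf X)=1$. Then $1/n\le W_n\le1$.

Let $p_s(x)=\mu(B(x,\rho_s(x)))$. This is the conditional probability that example $s+1$ becomes the nearest neighbor of $x$. For $y\in[0,1]$, the variable $\mu(B(x,d(x,X_1)))$ is at most $y$ with probability at least $y$. Hence for all $y\ge0$,

$$\Pr(p_s(x)>y)\le e^{-sy}.\tag{8}$$

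Define the relative loss at step $s$ by

$$\Delta_s=W_s^{-1}\sum_{i\le s}(w_{s,i}^2-w_{s+1,i}^2).$$

Since $w_{s,i}/W_s\le\sqrt s$,

$$E[\Delta_s\mid X_1,\dots,X_s]\le\frac2{W_s}\sum_iw_{s,i}\int_{V_{s,i}}p_s\,d\nu\le2y+2\sqrt s\,\nu\{p_s>y\}.$$

Taking $y=2\log(es)/s$ gives $E\Delta_s\le5\log(es)/s$. It follows that $E\sum_s\Delta_s/\log^3(es)\le10$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{s<n}\Delta_s\le20\,\delta^{-1}\log^3(en)\qquad\text{for all }n.\tag{9}$$

For $t\le n$, put

$$U_{t,n}=W_t+\sum_{t<i\le n}b_i^2=W_n+\sum_{t\le s<n}\Delta_sW_s.$$

Set $t_1=1$, and let $t_{j+1}$ be the first $n>t_j$ with $W_n<U_{t_j,n}/2$, or $\infty$ if there is none. Call $[t_j,t_{j+1})$ the $j$-th *epoch*. The epochs depend only on the positions.

Since $W_s\le U_{t,n}$ for $t\le s\le n$, the sum of $\Delta_s$ over a completed epoch exceeds $1/2$. So under (9), the epoch containing $n$ has index $j\le41\delta^{-1}\log^3(en)$.

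Condition on the positions, and fix $j\ge1$ and $l\ge0$. Consider time $0$ together with the times $n$ in epoch $j$ for which $U_{t_j,n}\le2^{1-l}$. Give them the clock values

$$\tau_0=0,\qquad \tau_n=2U_{t_j,n}-W_n\in[W_n,2^{2-l}].$$

Within the epoch, this clock differs from $\tau^{(2)}_n$ by a constant. By (2) and (3), Lemma 3 applies with $\gamma=1$. Hence, except with probability $\delta/(8j^2(l+1)^2)$, all these times satisfy

$$|Z_n|\le C_1\,2^{1-l/2}\Big(1+\sqrt{\log\big(16j^2(l+1)^2/\delta\big)}\Big).$$

The exceptional probabilities sum to less than $\delta/2$.

Given $n$ in epoch $j$, choose $l$ with $2^{-l}<U_{t_j,n}\le2^{1-l}$. Since $1/n\le W_n\le U_{t_j,n}\le2W_n$, we have $2^{-l}<2W_n$ and $0\le l\le1+\log_2n$. Substituting the bounds on $j$ and $l$ proves (7). □

Theorem 10 restores convergence for individual measures in spaces where (L) fails.

**Corollary 11.** *Let $\mathbf X$ be separable and $\vec a$ continuous. Suppose that for $\mu$-almost every $x\in\mathbf X_0$,*

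$$\mu(B(x,3r))\,\log\log\frac1{\mu(B(x,r))}\to0\qquad(r\to0).\tag{10}$$

*Then $R_n\to R_\infty$ almost surely.*

**Proof.** Fix $\varepsilon>0$ and $0<\kappa<1/e$. Let $G$ consist of the non-atoms in the support of $\mu$ at which the expression in (10) is at most $\varepsilon$ whenever $\mu(B(x,r))<\kappa$. Rational radii suffice, so $G$ is Borel. Also $\mu(\mathbf X_0\setminus G)\to0$ as $\kappa\to0$.

If $x$ and $x'$ share a cell and $\rho_n(x')\le\rho_n(x)$, then $d(x,x')\le2\rho_n(x)$. So for large $n$,

$$W_n(G)\le2\int_G\mu(B(x,3\rho_n(x)))\,d\mu\le\frac{2\varepsilon}{\log\log\sqrt n}+2\mu\{p_n>n^{-1/2}\}.\tag{11}$$

By (8), the last term is almost surely $o(1/n)$. Theorem 10 gives

$$\limsup_n|Z_n(\mathbf X_0)|\le C\sqrt{2\varepsilon}+\mu(\mathbf X_0\setminus G).$$

Let $\kappa\to0$ and then $\varepsilon\to0$, and apply (1). □

Condition (10) is very mild. For a centered Gaussian measure on a separable Banach space, put $\varphi(r)=-\log\mu(B(0,r))$. For almost every $x$, the quantity $-\log\mu(B(x,r))$ lies between $\varphi(r)$ and $(2+o(1))\varphi(r/2)$ (Dereich and Lifshits, 2005). So (10) holds whenever $\varphi(r)$ has the order of a negative power of $r$. This includes Brownian paths with the uniform norm.

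### 3.5. A pathological example

An iterated logarithm is known to govern pointwise convergence of $k$-NN regression (Devroye, 1982). We finish by showing that it is also the right order in (7) and (10).

Work in an infinite-dimensional separable Banach space, with $\vec a\equiv(p,1-p)$ and $0<p<1/2$. Fix a large integer $D_0$. Put $Q_1=1$ and

$$K_j=\lceil j(8/p)^{Q_j}\rceil,\qquad D_j=2^jD_0K_jQ_j,\qquad M_j=D_j^{K_j+1},\qquad Q_{j+1}=Q_jM_j.$$

Start from a unit mass at one point. At stage $j$, split the $Q_j$ current base points as in the proof of Theorem 5, with parameters $K_j,D_j,M_j$ and a radius $r_j$. Leave all earlier rungs in place. Choose $r_j$ so small that the existing atoms are more than $30r_j$ apart, and that the previous ladder inequalities survive when base points move by at most $3r_j$.

The measures converge to a measure $\mu$ whose atoms are the rungs, with total mass at most $2/D_0$. Each point split at stage $j$ gives rise to a cluster of radius at most $3r_j$, with mass between $1/(2Q_j)$ and $1/Q_j$.

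Apply Lemma 6 at stage $j$, with all $\theta_l$ equal to one label $\theta$. The failure probability is at most $2^{-j}+e^{-j}$, which is summable. On success, there is a time at which the rule predicts $\theta$ on every stage-$(j+1)$ cluster that contains no sample point. These clusters have total mass at least $1-2/D_0-1/D_j$. So almost surely, $R_n$ comes within $3/D_0$ of both $p$ and $1-p$ infinitely often.

Now let $x$ lie in a cluster at every stage, as almost all non-atoms do, and let $7r_{j+1}\le r<7r_j$. The ball $B(x,r)$ contains the stage-$(j+1)$ cluster of $x$. The ball $B(x,3r)$ has no mass outside its stage-$j$ cluster. The expression in (10) is therefore at most

$$Q_j^{-1}\log\log(2Q_{j+1})=O(1).$$

So convergence to zero in (10) cannot be relaxed to boundedness.

Finally, keep the same $\mu$ and change $\vec a$ to $(1/2,1/2)$ on the atoms. Then $\nu$ is carried by $\mathbf X_0$, and the computation (11) gives $W_n(\mathbf X)=O(1/\log\log n)$ almost surely. At the successful times for label $1$, the risk $R_n$ is within $3/D_0$ of $1-p$, while $P_n$ is within $3/D_0$ of $1/2$. Hence, almost surely,

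$$\limsup_{n\to\infty}\frac{R_n-P_n}{\sqrt{W_n\log\log n}}>0.$$

The factor $\log\log n$ in Theorem 10 thus cannot be replaced by one of smaller order.

## 4. Conclusion

The risk of the NN rule with a fixed labeled sample differs from the Cover–Hart value for two reasons. One is the variation of the class probabilities, which the bounds of Drakopoulos and of Nock and Sebban control. The other is the particular draw of the labels. Theorem 10 controls this second effect through the masses of the cells, and no continuity assumption removes it.

For complete separable spaces, with ties broken by index, the conditions for convergence on all problems are now exact. With continuous class probabilities, convergence in probability always holds, and almost sure convergence is equivalent to (L). With measurable class probabilities, both are equivalent to (N). Our counterexamples apply to every tie-breaking rule, while the positive results are proved only for the index rule. We have not tried to find the best constant in Theorem 10.

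## References

Cérou, F., Guyader, A., 2006. Nearest neighbor classification in infinite dimension. ESAIM Probab. Stat. 10, 340–355.

Cover, T., Hart, P.E., 1967. Nearest neighbor pattern classification. IEEE Trans. Inform. Theory 13, 21–27.

Dereich, S., Lifshits, M.A., 2005. Probabilities of randomly centered small balls and quantization in Banach spaces. Ann. Probab. 33, 1397–1421.

Devroye, L., 1981. On the inequality of Cover and Hart in nearest neighbor discrimination. IEEE Trans. Pattern Anal. Mach. Intell. 3, 75–78.

Devroye, L., 1982. Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. Z. Wahrsch. Verw. Gebiete 61, 467–481.

Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G., 1994. On the strong universal consistency of nearest neighbor regression function estimates. Ann. Statist. 22, 1371–1385.

Drakopoulos, J.A., 1995. Bounds on the classification error of the nearest neighbor rule. In: Proc. 12th International Conference on Machine Learning, pp. 203–208.

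Fix, E., Hodges, J.L., 1951. Discriminatory analysis, nonparametric discrimination. Report 4, USAF School of Aviation Medicine, Randolph Field, TX.

Fritz, J., 1975. Distribution-free exponential error bound for nearest neighbor pattern classification. IEEE Trans. Inform. Theory 21, 552–557.

Györfi, L., Pestov, V.G., Walk, H., Weiss, R., 2026. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Kottman, C.A., 1975. Subsets of the unit ball that are separated by more than one. Studia Math. 53, 15–27.

Kumari, S., Pestov, V.G., 2024. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II. ESAIM Probab. Stat. 28, 132–160.

Nock, R., Sebban, M., 2001. An improved bound on the finite-sample risk of the nearest neighbor rule. Pattern Recognition Letters 22, 407–412.

Pestov, V.G., 2026. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, version of June 2026.

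Preiss, D., 1979. Invalid Vitali theorems. In: Abstracta, 7th Winter School on Abstract Analysis, pp. 58–60.

Preiss, D., 1983. Dimension of metrics and differentiation of measures. In: General Topology and its Relations to Modern Analysis and Algebra V, pp. 565–568.

Stone, C.J., 1977. Consistent nonparametric regression. Ann. Statist. 5, 595–645.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wagner, T.J., 1971. Convergence of the nearest neighbor rule. IEEE Trans. Inform. Theory 17, 566–571.
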